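# Convex Belief Propagation Solves the Random-Field Spin Glass Exactly Down to the de Almeida–Thouless Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex belief propagation (BP) followed by exact inference on the tied nodes returns a certified most probable assignment (MAP), at a cost governed by the ties. Experiments on small Gaussian spin glasses show easy, intermediate and hard instances, and ordinary BP fails to converge on the hard ones.

We locate this transition exactly for the spin glass on a random regular graph with Gaussian couplings and Gaussian fields. It occurs at the zero-temperature de Almeida–Thouless point. Above this field strength the expected number of tied nodes is bounded independently of the size of the graph. The MAP is then found and certified in polynomial time with high probability, and the replica symmetric formula for its value is correct. Below it the tied nodes induce a subgraph of linear treewidth, the messages of ordinary max-product do not settle, and the replica symmetric value lies strictly between the MAP value and the linear programming bound. The main tool is a stochastic order under which linear stability of max-product implies stability against arbitrary boundary conditions.

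## 1 Introduction

Computing the MAP of a binary pairwise model is NP hard, yet the linear programming (LP) relaxation often determines most of it. Weiss, Yanover and Meltzer [27] studied this through BP with a convex free energy, running junction tree on the nodes whose beliefs remain tied. On $3\times3$ Gaussian spin glasses they found three kinds of instances. When the LP solution was integral, ordinary max-product also found the MAP. When it was entirely fractional, ordinary max-product never converged. In between, only some nodes were tied. We ask what becomes of this picture in large models.

Gamarnik, Goldberg and Weber [10] gave sufficient conditions for correlation decay, and hence near-optimal assignments, in models with random potentials. An exact threshold for correlation decay is known for independent sets with exponential weights, where the recursion is solvable [11]. Lindgren, Dimakis and Klivans [18] find the exact MAP under an assumption on the number of fractional vertices of the LP.

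For spin glasses, physics offers a candidate for the threshold. The replica symmetric solution [19] is expected to hold until it becomes linearly unstable, which is the criterion of de Almeida and Thouless [2]. On random regular graphs this point has been studied by non-rigorous methods [21, 22]. In particular, Perrupato, Parisi and Ricci-Tersenghi [22] describe it through the extreme values of the messages and relate it to the random-field ferromagnet. The criterion has been proved for the fully connected model with a centered Gaussian field [8, 25]. The critical temperature of the diluted model without a field is also known [12].

In this paper we prove that, for every degree $d\ge3$, the de Almeida–Thouless point is the common threshold for the ties of convex BP, the tightness of the LP, the convergence of ordinary max-product and the replica symmetric formula. To our knowledge, none of these four thresholds had been established for this model.

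### 1.1 The model and its LP relaxation

Fix $d\ge3$ and put $K=d-1$. Let $G$ be a uniformly random $d$-regular graph on $n$ nodes. The couplings $J_{ij}\sim N(0,1)$ and fields $h_i\sim N(0,\sigma^2)$ are independent. The MAP maximizes

$$H(x)=\sum_i h_ix_i+\sum_{ij\in G}J_{ij}x_ix_j,\qquad x\in\{\pm1\}^n,$$

and we call the maximum $\mathrm{OPT}$. Write $s_{ij}=\operatorname{sign}J_{ij}$. After the pairwise marginals are eliminated, the LP relaxation reads

$$\mathrm{LP}=\max_{m\in[-1,1]^n}\ \sum_ih_im_i+\sum_{ij\in G}|J_{ij}|\bigl(1-|m_i-s_{ij}m_j|\bigr).\tag{1}$$

It has an optimum in $\{-1,0,1\}^n$ that is computable by a minimum cut, and the nonzero coordinates of this optimum agree with a MAP [6, 13]. Since the fields have a density, both optima are almost surely unique.

We use the following standard facts about $G$ [14, 28].

- A uniform pairing of $dn$ half-edges is simple with probability bounded away from zero, and is then distributed as $G$.
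- The expected number of cycles of any fixed length is bounded.
- For every $\varepsilon>0$ there is $\eta>0$ such that, with high probability, every set of $k\le\eta n$ nodes spans at most $(1+\varepsilon)k$ edges.

Given the graph, OPT and LP are $O(\sqrt n)$-Lipschitz in the Gaussian variables. Their conditional means change by $O(1)$ when two pairs are switched. By Gaussian concentration and Azuma's inequality, both are within $o(n)$ of their means in the pairing model with high probability.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\sigma$.

### 1.2 Convex BP and ordinary BP

The next observation is due to Kolmogorov and Wainwright [16] in the tree-reweighted case.

*Observation:* At any max-product fixed point of a provably convex free energy, in the sense of [27], the nodes with tied beliefs are almost surely those with $m_i=0$ in the optimum of (1).

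Indeed, the fixed point writes $-H$ as a constant plus nonnegative local terms that vanish at the maximizers of the beliefs [27, eq. 8]. On an edge with two tied ends, these maximizers include two opposite configurations. So they support a feasible point of the LP that is uniform on every tied node, and this point is optimal. We therefore call node $i$ *tied* if $m_i=0$.

Write $[x]_a=\max(-a,\min(a,x))$. In terms of half log-ratios, ordinary max-product is

$$X^t_{i\to j}=h_i+\sum_{k\in N(i)\setminus j}u^t_{k\to i},\qquad u^{t+1}_{i\to j}=s_{ij}\,[X^t_{i\to j}]_{|J_{ij}|}.\tag{2}$$

The belief at $i$ is $M_i^t=h_i+\sum_{k\in N(i)}u^t_{k\to i}$. Uniform initial messages correspond to $u^0=0$. We call $X_{i\to j}$ a *cavity field*, and call the edge $i\to j$ *open* if $|X_{i\to j}|\le|J_{ij}|$.

The belief $M_i^t$ is exact for the *computation tree* [26]. This is the tree of non-backtracking walks of length at most $t$ from $i$, with leaf fields set by the initial messages.

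We will answer three questions:

- When does max-product forget its initial messages?
- When are there few enough ties to extract the MAP?
- What happens to the LP, the MAP and ordinary BP otherwise?

## 2 The critical field

On a tree we can flip variables to make all couplings nonnegative, without changing the law of the fields. In calculations on trees, $J$ therefore denotes the absolute value of a standard Gaussian. Put

$$S(x)=\Pr(J>|x|).$$

This function is decreasing and convex on $[0,\infty)$.

*Clipping* a law means passing from $X$ to $[X]_J$, with $J$ independent of $X$. Density evolution maps a law $\nu$ to the law $T\nu$ of $h+\sum_{k=1}^K[X_k]_{J_k}$, where $X_k\sim\nu$ and all variables are independent.

### 2.1 An order on message distributions

**Definition:** A *bell function* is bounded, nonnegative, even and nonincreasing in $|x|$. A *bell measure* is a finite measure that is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. A finite measure is *right-leaning* if it is the sum of a bell measure and a measure on $[0,\infty)$.

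A bounded measurable function $g$ is *receding* if $g(y)\le g(x)$ whenever $y\ge|x|$. We write $\mu\preceq\nu$ if $\int g\,d\nu\le\int g\,d\mu$ for every receding $g$.

The bell functions are exactly the even nonnegative receding functions.

**Lemma 1: Comparison.**

(a) The convolution of a bell function with a bell measure is a bell function.

(b) The relation $\mu\preceq\nu$ is preserved by clipping, and by convolution with a right-leaning measure.

(c) The bell measures are closed under convolution, multiplication by $S$ and clipping. So are the right-leaning measures.

**Proof:** Let $g$ be receding. Then $g([\cdot]_a)$ is receding, and so is $g(\cdot+z)$ for $z\ge0$.

The average of $g$ over a moving window $[\cdot-a,\cdot+a]$ is also receding. To see this, let $y\ge|x|$ and $b=(x+y)/2\ge0$. The reflection $z\mapsto2b-z$ maps the points that lie only in the window of $x$ onto those that lie only in the window of $y$. The former satisfy $z\le b$, so $2b-z\ge|z|$ and $g(2b-z)\le g(z)$. Taking mixtures proves (a) and (b).

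By (a), bell measures are closed under convolution. Translating the uniform law on $[-a,a]$ to the right gives a right-leaning measure, so right-leaning measures are closed under convolution too. Closure under multiplication by $S$ is immediate.

A symmetric law is a bell measure exactly when $\Pr(|X|>t)$ is convex on $t\ge0$. Clipping multiplies this function by $S(t)$, and a product of nonnegative, nonincreasing convex functions is convex. Finally, clipping preserves support in $[0,\infty)$. □

Part (a) contains Birnbaum's comparison [5]: in a sum of independent variables with bell laws, making one term stochastically larger in absolute value does the same to the sum.

Start density evolution from $u^0=0$. All laws are then bell measures, and the absolute values of the messages increase stochastically with $t$ and with $\sigma$. They are bounded by $J$. Hence the laws of the cavity fields converge to a bell measure $\pi=T\pi$, the *replica symmetric solution*. It has a positive continuous density $p$.

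Let $U$ have the clipped law of $\pi$, and let $q$ be the density of

$$W=h+U_1+\dots+U_{K-1}.$$

Along a path of open edges, the cavity field performs a random walk with increments $W$.

### 2.2 Linear stability

Let $A$ be the operator on $L^2(\mathbb R)$ with kernel $\sqrt{S(x)}\,q(x-y)\sqrt{S(y)}$. It is compact and symmetric, and its kernel is positive. By the Perron–Frobenius–Jentzsch theorem, its norm $\lambda$ is a simple, strictly dominant eigenvalue with a positive unit eigenfunction $e$. Define

$$a_k(y)=\Pr\bigl(|y+W_1+\dots+W_l|\le J_l\ \text{ for } l=1,\dots,k\bigr).$$

Then $a_0=1$ and $a_{k+1}=q*(Sa_k)$. So each $a_k$ is a bell function, and $\sqrt S\,a_k=A^k\sqrt S$. Let $o_k$ be the probability that a given directed path of $k$ edges is open when the cavity fields have law $\pi$. We obtain

$$a_k(y)=\langle\sqrt S\,q(\cdot-y),A^{k-1}\sqrt S\rangle\le C\lambda^k,\qquad c\lambda^k\le o_k=\langle p\sqrt S,A^{k-1}\sqrt S\rangle\le C\lambda^k.\tag{3}$$

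**Definition:** Put $\kappa(\sigma)=K\lambda$ and $\sigma_c=\inf\{\sigma>0:\kappa(\sigma)<1\}$.

The derivative of a cavity field with respect to a distant field is the indicator that the path between them is open. So the sum of squared derivatives at distance $k$ has mean of order $\kappa^k$. Thus $\sigma_c$ is the de Almeida–Thouless point.

**Lemma 2: A single crossing.** The function $\kappa$ is strictly decreasing, and $\kappa(\sigma)\le 2K/(\pi\sigma)$. (In this bound and its later uses, $\pi$ is the number.)

**Proof:** The bound follows from $\lambda\le\|q\|_\infty\int S$.

Let $\sigma'>\sigma$, and put $v=\sqrt S\,e_{\sigma'}$. This is a limit of multiples of $Sa_k$, so it is a bell function, and $\lambda(\sigma')=\mathbb E\,(v*v)(W_{\sigma'})$. Replacing the messages in $W_{\sigma'}$ by those for $\sigma$ can only increase this expectation. Hence $\lambda(\sigma')\le\mathbb E\,g(Z)$, where $g=v*v*q_\sigma$ and $Z\sim N(0,\sigma'^2-\sigma^2)$. Since $g$ is a nonzero bell function that vanishes at infinity,

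$$\mathbb E\,g(Z)<g(0)=\langle e_{\sigma'},A_\sigma e_{\sigma'}\rangle\le\lambda(\sigma).\qquad\square$$

### 2.3 The threshold theorem

Define the edge and node terms

$$\psi_e=\max_{x_1,x_2}\Bigl[Jx_1x_2+\sum_{k=1}^2(X_kx_k-|X_k|)\Bigr],$$

$$\psi_v=\max_{x_0,\dots,x_d}\Bigl[hx_0+\sum_{k=1}^d(J_kx_0x_k+X_kx_k-|X_k|)\Bigr].$$

The zero-temperature Bethe functional is $\Phi(\nu)=\mathbb E\psi_v-\frac d2\mathbb E\psi_e$, with the $X_k$ independent of law $\nu$. The replica symmetric prediction for $\mathrm{OPT}/n$ is $\Phi(\pi)$.

**Theorem 1: The threshold for ties is the de Almeida–Thouless point.** For every $d\ge3$ we have $0<\sigma_c<\infty$.

If $\sigma>\sigma_c$:

1. The expected number of tied nodes is at most $C$. Hence, with high probability, the MAP is found and certified in polynomial time.
2. Outside a set of nodes of expected size at most $C$, the beliefs of ordinary max-product are constant after $C\log n$ iterations, are independent of the initial messages, and select the MAP labels.
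3. Both $\mathrm{OPT}/n$ and $\mathrm{LP}/n$ converge in probability to $\Phi(\pi)$.

If $0<\sigma<\sigma_c$:

4. With high probability, $\mathrm{OPT}/n\le\Phi(\pi)-c$ and $\mathrm{LP}/n\ge\Phi(\pi)+c$.
5. With high probability, the tied nodes induce a subgraph of treewidth at least $cn$.
6. Start ordinary max-product from uniform messages. For every $t$ there is $t'>t$ such that $\lim_{n\to\infty}\mathbb E|u^{t'}-u^t|\ge c$ on a uniformly chosen directed edge.

Sections 3 and 4 prove parts 1 and 2. Section 5 proves parts 3–5 and $\sigma_c>0$. Section 6 proves part 6.

## 3 When does max-product forget its initial messages?

The condition $\kappa<1$ concerns infinitesimal perturbations of one solution. We now show that it controls all boundary conditions.

Define the *$t$-range* of a message as the set of values it takes on its computation tree of depth $t$ as the leaf fields vary. These ranges are nested compact intervals. With nonnegative couplings (2) is monotone, so the endpoints $U_t^-$ and $U_t^+$ come from leaf fields $-\infty$ and $+\infty$.

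**Theorem 2: Linear stability implies global stability.** On the tree with independent couplings and fields,

$$\mathbb E(U_t^+-U_t^-)\le C\kappa^t.$$

If $\kappa<1$, the ranges shrink almost surely to a point with the law of $U$.

**Proof:** We have $U_1^+=J\ge|[X]_J|$. So the law of $U_1^+$ is right-leaning and $U\preceq U_1^+$ in law. By Lemma 1, replacing one summand at a time, both properties hold for every $U_t^+$.

Put $\rho_t(x)=\Pr(U_t^+>x)-\Pr(U>x)$. Let $q_{t,k}$ be the law of $h$ plus $k$ copies of $U_t^+$ and $K-1-k$ copies of $U$. This law is right-leaning, and $q\preceq q_{t,k}$.

Clipping multiplies a difference of tail functions by $S$. Telescoping over the $K$ incoming messages therefore gives the exact identity

$$\rho_{t+1}=S\cdot\sum_{k=0}^{K-1}\rho_t*q_{t,k}.\tag{4}$$

The function $\rho_1(x)$ equals $\Pr(U>|x|)$ for $x<0$. For $x\ge0$ it equals $S(x)-\Pr(U>x)$, which is at least $\Pr(U>x)$. So $\rho_1$ is the density of a right-leaning measure. By (4) and Lemma 1(c), so is every $\rho_t$.

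Lemma 1(b) now gives $\rho_t*q\preceq\rho_t*q_{t,k}$. If $f$ is a bell function then $Sf$ is receding, and (4) yields

$$\int f\rho_{t+1}\le K\int Sf\cdot(\rho_t*q)=K\int\bigl(q*(Sf)\bigr)\rho_t.$$

Applying this to $f=a_0,a_1,\dots$ in turn and using (3),

$$\mathbb EU_{t+1}^+=\int\rho_{t+1}\le K^t\int a_t\rho_1\le C\kappa^t.$$

By symmetry $\mathbb EU_t^-=-\mathbb EU_t^+$. The last claim holds because the ranges are nested and $U$ lies stochastically between their endpoints. □

## 4 How many nodes are tied above the critical field?

Assume $\kappa<1$. Theorem 2 describes neighborhoods that are trees. To bound the number of ties by a constant we must also follow paths long enough to close cycles. We first show that a tie, like a dependence on the initial messages, requires a long open path. A similar link between the LP and the computation tree is used for independent sets in [24].

**Lemma 3: Ties require open paths.** Suppose that no choice of leaf fields makes a leaf-to-root path open in the computation tree of depth $t$ at $i$. Then $i$ is not tied. Moreover, $M_i^{t'}$ has the same value for all $t'\ge t$ and all initial messages, and its sign is the MAP label.

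**Proof:** The root belief is a continuous piecewise linear function of the leaf fields. By the chain rule its gradient vanishes, so it is constant. Further iterations only change the leaf fields.

Let $b_{jk}$ be the pairwise marginals of the unique LP optimum. By strict complementarity we can write $H=\sum_{jk}g_{jk}$, where $g_{jk}$ is $J_{jk}x_jx_k$ plus terms in single variables, and the maximizers of $g_{jk}$ are exactly the support of $b_{jk}$.

Summing the $g_{jk}$ over the computation tree gives the tree model with certain leaf fields. Its MAP assignments are exactly those that lie in these supports on every edge. Every supported edge configuration extends to such an assignment. If $i$ is not tied, the root label is therefore forced to be $m_i$, and $\operatorname{sign}M_i^t=m_i$.

Suppose $i$ is tied. Its component in the tied subgraph contains a cycle. Otherwise we could perturb $m$ by $\pm\varepsilon$ times a sign vector satisfying all edges of that component. The objective (1) is linear in this direction, contradicting uniqueness.

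So some non-backtracking walk of length $t$ from $i$ visits only tied nodes. On each of its edges, $b_{jk}$ is supported on the two configurations that satisfy the edge. Thus it is optimal for the child to satisfy the edge under either label of the parent. This means that the edge is open, contrary to the hypothesis. □

Fix integers $\ell$ and $r$. Consider a non-backtracking walk $v_0,\dots,v_k$ with messages flowing towards $v_0$. Each inner node receives $K-1$ *side messages*, along its edges other than the two used by the walk at that step.

Divide the inner nodes, starting at $v_1$, into *segments* of $\ell$ nodes, and ignore any remainder. Call a segment *passable* if its $\ell$ outgoing edges can all be made open by choosing the message that enters along the walk freely and each side message within its $r$-range. A walk is passable if all its segments are.

**Lemma 4: Segments are rarely passable.** There are $\ell$ and $r$ such that a segment in the tree is passable with probability at most $K^{-\ell}/2$.

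**Proof:** Fix $\ell$ and let $r\to\infty$. The events decrease. By Theorem 2 and compactness, their intersection is the event that the segment is passable with independent side messages of law $U$.

On that event, the admissible values of the first cavity field form a compact interval. At its left endpoint one of the $\ell$ cavity fields, say the $j$th, equals $-J_j$. From there the other fields form independent random walks in both directions. The limiting probability is therefore at most

$$\sum_{j=1}^\ell\mathbb E\bigl[a_{j-1}(-J_j)\,a_{\ell-j}(-J_j)\bigr]\le C\ell\lambda^\ell=C\ell\kappa^\ell K^{-\ell}.$$

Choose $\ell$ large, and then $r$ large. □

**Proof of Theorem 1, parts 1 and 2:** Put $L=\lceil\ell\log_2n\rceil$. Call $i$ *exposed* if it is the start of a passable simple path of one of two kinds:

- the path has length $L$;
- the path is shorter, and its last node has another edge back to the path.

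An open leaf-to-root path in the computation tree of depth $L+r$ gives a passable walk of length $L$. Stopping this walk just before its first repeated node, if there is one, shows that the root is exposed. By Lemma 3 it suffices to bound the expected number of exposed nodes.

For a simple path $P$ of length at most $L$, let $N(P)$ consist of $P$ and all non-backtracking walks of length at most $r$ that leave an inner node by a side edge. Exploring $N(P)$ in the pairing model reveals $O(L)$ pairs, each of which closes a cycle with conditional probability $O(L/n)$. There are $O(nK^L)=n^{O(1)}$ ways to specify $P$ by a starting node and successive half-edges. So there is a constant $s$ such that, with probability $1-O(1/n)$, every $N(P)$ has at most $s$ more edges than a spanning tree.

Fix a graph with this property and a path $P$ of length $k\le L$. Take a spanning tree of $N(P)$ that contains $P$. All but a bounded number of nodes of $P$ are at distance more than $r$ from the remaining edges. The side walks from these nodes run down disjoint subtrees.

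Hence all but a bounded number of segments depend on disjoint sets of Gaussian variables, with the same law as in the tree. By Lemma 4, $P$ is passable with probability at most $CK^{-k}2^{-k/\ell}$.

There are at most $ndK^{L-1}$ paths of the first kind. The expected number of paths of length $k$ of the second kind is $O(kK^k)$, since the closing edge appears with probability $O(k/n)$. The expected number of exposed nodes is thus at most

$$O(1)+Cn2^{-L/\ell}+C\sum_{k\ge1}k\,2^{-k/\ell}=O(1).$$

In particular, with high probability at most $\log n$ nodes are tied. Fixing the other nodes to their LP labels and enumerating the tied ones gives a certified MAP. □

## 5 What happens to the LP and the MAP below the critical field?

We prove a lower bound on LP and an upper bound on OPT, both valid for every $\sigma$. Each gives $\Phi(\pi)$ when evaluated at $\pi$. When $\kappa>1$, a single unstable direction improves both.

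Write $\mathcal L\rho=K\,q*(S\rho)$.

**Lemma 5: An unstable direction.** If $\kappa>1$, there is an even, nonnegative, smooth function $\rho\ne0$ of compact support such that $\mathcal L\rho>\rho$ on that support.

**Proof:** For large $R$, the restriction of $A$ to $[-R,R]$ has top eigenvalue $\lambda_R>1/K$. Its positive even eigenfunction, divided by $\sqrt S$, is a function $\rho_R$ with $\mathcal L\rho_R=K\lambda_R\rho_R$ on $[-R,R]$. This function is smooth and bounded away from zero there. Multiply it by a smooth even cutoff that equals one except very near $\pm R$. The change in $\mathcal L\rho_R$ is uniformly as small as we wish. □

### 5.1 The LP exceeds the replica symmetric value

**Lemma 6: Fixed points bound the LP.** If $T\nu=\nu$, then $\mathbb E\,\mathrm{LP}\ge n\Phi(\nu)-o(n)$. The law $\nu$ need not be symmetric.

**Proof:** Work on the infinite $d$-regular tree with nonnegative couplings. Feeding independent cavity fields of law $\nu$ into the boundaries of larger and larger balls gives a consistent family of laws. This defines an automorphism-invariant random fixed point of (2).

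Put $x_i=\operatorname{sign}M_i$. On each edge and each star, $x$ attains the maximum that defines $\psi_e$ or $\psi_v$. The terms $X_kx_k-|X_k|$ cancel in $\Phi$, so

$$\Phi(\nu)=\mathbb E\,h_ix_i+\tfrac d2\,\mathbb E\,J_{ij}x_ix_j.$$

Let $m_i(h,J)=\mathbb E[x_i\mid h,J]$. Since $x_ix_j=1-|x_i-x_j|$, Jensen's inequality shows that $m$ has expected objective (1) at least $\Phi(\nu)$ per node. The same holds for $-m(-h,J)$, and by concavity for the average of these two rules.

This average is odd in $h$. Replace it at each node by its conditional expectation given the couplings and fields within distance $r$. The rule remains odd, and the loss tends to zero as $r\to\infty$.

An odd rule extends to signed couplings. We flip variables to make the couplings in the ball nonnegative, apply the rule, and flip back. The two possible choices of flips give the same answer. Use this rule at the nodes of $G$ whose ball is a tree, and put $m_i=0$ elsewhere. Let $n\to\infty$ and then $r\to\infty$. □

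We need two identities. Put $Y=h+\sum_{k=2}^d[X_k]_{J_k}$. Carrying out the maximizations gives

$$\psi_e(X_1,Y)=\bigl|Y+[X_1]_{J_1}\bigr|-|Y|+(J_1-|X_1|)_+,$$

$$\psi_v=\psi_e(X_1,Y)+|Y|+\sum_{k=2}^d(J_k-|X_k|)_+.\tag{5}$$

For intervals $I=[x,x']$ and $I'=[y,y']$, the first formula gives

$$\psi_e(x',y')-\psi_e(x,y')-\psi_e(x',y)+\psi_e(x,y)=2\,\bigl|I\cap(-I')\cap[-J,J]\bigr|.\tag{6}$$

**Lemma 7: A better fixed point.** If $\kappa>1$, there is a law $\nu=T\nu$ with $\Phi(\nu)>\Phi(\pi)$.

The proof uses the fact that the Bethe functional increases along monotone iterations. Koehler [15] used this fact for ferromagnets.

**Proof:** Write $\bar\nu(x)=\nu((x,\infty))$. Consider a line of laws $\nu_\varepsilon=\nu_0+\varepsilon\alpha$, where $\alpha$ has total mass zero. By (5), the derivative of $\Phi(\nu_\varepsilon)$ is $d$ times the integral of $\mathbb E_J\psi_e$ against $\alpha\otimes(T\nu_\varepsilon-\nu_\varepsilon)$. By (6),

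$$\frac{\partial}{\partial\varepsilon}\Phi(\nu_\varepsilon)=2d\int S(x)\,\bar\alpha(x)\,\bigl(\overline{T\nu_\varepsilon}-\bar\nu_\varepsilon\bigr)(-x)\,dx.\tag{7}$$

Take $\rho$ from Lemma 5, and let $\pi_\varepsilon$ have density $p-\varepsilon\rho'$. For small $\varepsilon$ this is a probability law with $\bar\pi_\varepsilon=\bar\pi+\varepsilon\rho$.

The map $T$ preserves the usual stochastic order, so $\overline{T\pi_\varepsilon}\ge\bar\pi$ everywhere. By multilinearity,

$$\overline{T\pi_\varepsilon}=\bar\pi+\varepsilon\mathcal L\rho+O(\varepsilon^2)$$

uniformly. So for some $\varepsilon_0>0$ and all $0<\varepsilon\le\varepsilon_0$, we have $\overline{T\pi_\varepsilon}\ge\bar\pi_\varepsilon$ everywhere, with strict inequality on the support of $\rho$. By (7), $\Phi(\pi_{\varepsilon_0})>\Phi(\pi)$.

Now suppose $\nu\le T\nu$ stochastically. Every $\nu_\varepsilon$ on the segment from $\nu$ to $T\nu$ satisfies $T\nu_\varepsilon\ge T\nu\ge\nu_\varepsilon$. So (7) gives $\Phi(T\nu)\ge\Phi(\nu)$.

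The laws $T^k\pi_{\varepsilon_0}$ therefore increase, as do their values of $\Phi$. They are tight, so they converge to a fixed point. The values converge too, because $\psi_e$ and $\psi_v$ are continuous and bounded in absolute value by $J$ and $|h|+\sum_kJ_k$ respectively. □

### 5.2 The MAP falls short of the replica symmetric value

Let $\zeta$ be a random probability measure on $\mathbb R$ whose law is invariant under reflection. Take independent copies $\zeta_k$. Let $\langle\cdot\rangle$ denote the average over independent $X_k\sim\zeta_k$, with the $\zeta_k$, the couplings and the field held fixed. For $y>0$ put

$$\Phi_y=\frac1y\,\mathbb E\log\langle e^{y\psi_v}\rangle-\frac d{2y}\,\mathbb E\log\langle e^{y\psi_e}\rangle.$$

The next lemma is the zero-temperature, one-step replica symmetry breaking bound of [9, 17, 20]. We include a proof for our setting. It uses the equivalence classes of [4] and the random walk of [23].

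**Lemma 8: Interpolation.** $\mathbb E\,\mathrm{OPT}\le n\Phi_y+o(n)$.

**Proof:** Start with the $n$ spins, their fields and $dn$ free half-edges. Add a variable $\gamma\in\mathbb N$ with score $w_\gamma$, where the $w_\gamma$ are the points of a Poisson process of intensity $e^{-yw}dw$. For i.i.d. marks $Z_\gamma$, the mapping theorem for Poisson processes gives

$$\mathbb E\max_\gamma(w_\gamma+Z_\gamma)=\mathbb E\max_\gamma w_\gamma+\tfrac1y\log\mathbb Ee^{yZ}.\tag{8}$$

A *real port* is a uniformly chosen free half-edge, carrying the spin of its node. An *auxiliary port* is a new spin $x$ with score $X^\gamma x-|X^\gamma|$, where the $X^\gamma$ are drawn independently from a new copy of $\zeta$. A *link* joins two ports by a new $N(0,1)$ coupling.

Let $F(a,b,k)$ be the expected maximum score with $a$ real–real links, $b$ real–auxiliary links and $k$ auxiliary–auxiliary links. If $z=dn-2a-b\ge2$, we claim that

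$$F(a+1,b,k)+F(a,b,k+1)\le2F(a,b+1,k)+C/z.\tag{9}$$

Condition on the system with parameters $(a,b,k)$, and add two ports without linking them. This does not change the maximum. Let $g$ be the least loss of score needed to reverse the product of their spins. Averaged over its sign, a link of strength $J$ gains $(J-g/2)_+$. Its expected gain is therefore

$$\tfrac12\int_0^\infty S(t/2)\Pr(g\le t)\,dt.$$

Let $\Omega_t$ be the finite set of configurations of the conditioned system whose score is within $t$ of the maximum. A real port defines a function $\Omega_t\to\{\pm1\}$. So does an auxiliary port, unless some configuration stays within $t$ of the maximum under both values of the new spin. Call this function, up to an overall sign, the *pattern* of the port. Then $g>t$ exactly when both ports have a pattern and the two patterns agree.

Let $P$ and $Q$ be the vectors of pattern probabilities for real and auxiliary ports. For the three kinds of link, $\Pr(g>t)$ equals $\|P\|^2+O(1/z)$, $\langle P,Q\rangle$ and $\|Q\|^2$. The claim follows from $\|P-Q\|^2\ge0$.

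Start from $(0,dn-\lceil n^{2/3}\rceil,0)$. Repeatedly replace a real–auxiliary link by one of the other two kinds, chosen by a fair coin. The number of free half-edges performs a simple random walk. Stop if it falls below $n^{2/3}/2$, which has probability $o(1)$.

Each link changes $F$ by $O(1)$, and the errors in (9) sum to $O(n^{1/3})$. Hence

$$F(dn/2,0,dn/2)\le F(0,dn,0)+o(n).$$

Evaluate both sides by (8), conditionally on the graph, couplings, fields and copies of $\zeta$. Reflection invariance absorbs the signs of the couplings, and the lemma follows. □

We now perturb this bound. This strategy was used by Toninelli [25] for the fully connected model, and by Bartha, Sun and Zhang [3] at zero temperature.

**Lemma 9: Replica symmetry breaking.** If $\kappa>1$, there are $\zeta$ and $y$ with $\Phi_y<\Phi(\pi)$.

**Proof:** Suppose the mean of $\zeta$ is $\pi$. Given the couplings and field, the range of each $\psi$ is at most twice the sum of its couplings. Taylor expansion therefore gives

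$$\Phi_y=\Phi(\pi)+\tfrac y2D+O(y^2),\qquad D=\mathbb E\operatorname{Var}\psi_v-\tfrac d2\,\mathbb E\operatorname{Var}\psi_e,$$

where the variances are taken under $\langle\cdot\rangle$. It suffices to make $D$ negative.

Take $\rho$ from Lemma 5 and a small $\delta>0$. Put $I_x=[x-\delta,x+\delta]$, and let $\zeta_x$ be uniform on the two endpoints of $I_x$. Let $\zeta=\zeta_x$ with probability $\eta\rho(x)\,dx$. Otherwise let $\zeta$ be a point mass, located according to the remaining measure $\pi-\eta\int\rho(x)\zeta_x\,dx$. This measure is nonnegative for small $\eta$. The law of $\zeta$ is reflection invariant and has mean $\pi$.

Now $D$ is a polynomial in $\eta$ with constant term zero. In its linear term only one argument varies under $\langle\cdot\rangle$. By (5) and $T\pi=\pi$, the node and edge contributions cancel.

For the quadratic term, consider a function $b_0+b_1\xi_1+b_2\xi_2+b_{12}\xi_1\xi_2$ of two fair signs. Its variance is $b_1^2+b_2^2+b_{12}^2$. Its mean variance with only $\xi_k$ varying is $b_k^2+b_{12}^2$. So each pair of arguments contributes $-b_{12}^2$ to the coefficient of $\eta^2$, where $b_{12}$ is a quarter of the mixed difference.

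By (5) and (6), this coefficient is

$$\frac d8\iint\rho(x)\rho(x')\,\bigl(B_e-KB_v\bigr)\,dx\,dx',$$

where

$$B_e=\mathbb E\bigl|I_x\cap(-I_{x'})\cap[-J,J]\bigr|^2,\qquad B_v=\mathbb E\bigl|[I_x]_{J_1}\cap(-W-[I_{x'}]_{J_2})\bigr|^2.$$

We have $\int|I_0\cap I_z|^2dz=16\delta^3/3$. Integrate first over $x'$ in the term $B_e$, and over $W$ in the term $B_v$. By dominated convergence, as $\delta\to0$ the coefficient is

$$\frac{2d}3\,\delta^3\Bigl(\int S\rho\,(\rho-\mathcal L\rho)+o(1)\Bigr).$$

By Lemma 5 this is negative for small $\delta$. Choose $\delta$, then $\eta$, then $y$ small enough. □

### 5.3 From the values to the ties

Let $B$ be a set of edges whose removal turns the tied subgraph into a forest. Label the tied nodes so as to satisfy every edge of the forest, and give the other nodes their LP labels. Averaging $H$ over this assignment and the one with all tied labels reversed gives

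$$0\le\mathrm{LP}-\mathrm{OPT}\le2\sum_{ij\in B}|J_{ij}|\le2\Bigl(|B|\sum_{ij\in G}J_{ij}^2\Bigr)^{1/2}.\tag{10}$$

**Proof of Theorem 1, parts 3–5:** Let $\sigma>\sigma_c$. Part 1 and (10) give $\mathrm{LP}-\mathrm{OPT}=o(n)$ in probability. Lemma 6 gives $\mathbb E\,\mathrm{LP}\ge n\Phi(\pi)-o(n)$. Lemma 8, with $\zeta$ a point mass at a sample from $\pi$, gives $\mathbb E\,\mathrm{OPT}\le n\Phi(\pi)+o(n)$. Concentration now proves part 3.

Let $\sigma<\sigma_c$. Then $\kappa>1$ by Lemma 2, and part 4 follows from Lemmas 6–9 and concentration.

By part 4 and (10), with high probability every admissible $B$ has at least $c_1n$ edges, for some constant $c_1>0$. Put $\varepsilon=c_1/4$ and take $\eta$ as in Section 1.1.

If the tied subgraph has treewidth $w$, deleting at most $(w+1)/\eta$ nodes leaves components of size at most $\eta n$. A component with $k$ nodes becomes a tree after at most $\varepsilon k+1$ edges are deleted. At most $\varepsilon n$ components have more than $1/\varepsilon$ nodes, and only $o(n)$ of the smaller ones contain a cycle. Therefore

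$$c_1n\le d(w+1)/\eta+2\varepsilon n+o(n),$$

which proves part 5. □

**Proof that $0<\sigma_c<\infty$:** Finiteness follows from Lemma 2. Without fields, $\mathrm{LP}=\sum|J_{ij}|$. Since $dn/2\ge3n/2$, a union bound over the $2^n$ assignments shows that, with high probability, each of them violates a constant fraction of the edges. The gap $\mathrm{LP}-\mathrm{OPT}$ is then linear in $n$. Fields change the gap by at most $2\sum_i|h_i|$, so it remains linear for small $\sigma$. By part 3, such $\sigma$ cannot exceed $\sigma_c$. □

## 6 Why does ordinary BP stop converging?

If the messages converged, their limit would be a function of the couplings and fields, a property called endogeny in [1]. We show that when $\kappa>1$ such a function would depend substantially on every level of the tree, which is impossible. The Hermite expansion is used as in the study of disorder chaos [7].

**Proof of Theorem 1, part 6:** For fixed $t$ and $t'$, the limit over $n$ is the corresponding expectation on the rooted $K$-ary tree. So it suffices to show that the messages on this tree are not a Cauchy sequence in $L^1$.

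Suppose they are. The limiting cavity field $X_v$ at each node is then a function of the couplings and fields below $v$. It has law $\pi$, and these limits satisfy (2).

Let $\xi$ be the vector of fields at depth $k$. Let $V_k$ be the expected conditional variance of the root cavity field given all couplings and fields except $\xi$. A square-integrable function can be approximated by functions of finitely many levels, so $V_k\to0$. We will show that $V_k\ge c$.

Let $\xi'$ be a Gaussian copy of $\xi$ with correlation $\tau=1-\theta\kappa^{-k}$, where $\theta>0$ is a small constant. Primes denote quantities computed from $\xi'$. For $v$ at depth $k$, let $O_v$ be the event that the path from $v$ to the root is open. Its indicator is the derivative of the root cavity field with respect to $\xi_v$.

Let $\beta_j$ be the expected squared norm of the Hermite component of degree $j$ of the root cavity field, as a function of $\xi$. Then

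$$\sigma^2\sum_v\Pr(O_v\cap O_v')=\sum_{j\ge1}j\tau^{j-1}\beta_j\le\frac{V_k}{1-\tau}.\tag{11}$$

Apply the same expansion at a node $w$ of depth $l\le k$. Using $1-\tau^j\le j(1-\tau)$ and (3), we get

$$\mathbb E(X_w-X_w')^2\le C(1-\tau)\kappa^{k-l}=C\theta\kappa^{-l}.\tag{12}$$

Fix $v$ and index its path by depth. For $l<k$, let $W_l$ be the field plus the side messages at depth $l$, and put $W_k=X_v$. With $Y_l=W_l+\dots+W_k$,

$$O_v=\{|Y_l|\le J_l\ \text{ for }1\le l\le k\}.$$

The pairs $(W_l,W_l')$ and the couplings $J_l$ are all independent. By (12), the difference $\Delta_l=W_l'-W_l$ satisfies $\mathbb E|\Delta_l|\le C\sqrt\theta\,\kappa^{-l/2}$.

If $O_v$ holds and $O_v'$ fails, then some $J_j$ lies between $|Y_j|$ and $|Y_j|+\sum_{l\ge j}|\Delta_l|$. The density of $J_j$ is at most one, so

$$\Pr(O_v\setminus O_v')\le\sum_{1\le j\le l\le k}\mathbb E\Bigl[|\Delta_l|\,;\ |Y_i|\le J_i\text{ for all }i\notin\{j,l,k\}\Bigr].$$

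The remaining indices form at most three runs. By (3), given everything deeper, the conditions on a run of length $b$ hold with probability at most $C\lambda^b$. Also, $\Delta_l$ is independent of the variables with larger index. Hence

$$\Pr(O_v\setminus O_v')\le C\lambda^k\sqrt\theta\sum_{l\ge1}l\,\kappa^{-l/2}.$$

The series converges because $\kappa>1$. For a small $\theta$ independent of $k$, (3) therefore gives $\Pr(O_v\cap O_v')\ge c\lambda^k$. Now (11) yields

$$V_k\ge c\,(1-\tau)K^k\lambda^k=c\,\theta,$$

a contradiction. □

## 7 An illustrative example

For large degree the threshold can be located by hand. Test $A$ on $\sqrt S$ and apply Jensen's inequality to the Gaussian density. The probability density proportional to $S$ has variance $2/3$, and $\mathbb EU^2\le1$. Together with Lemma 2 this gives

$$\frac{2K}{\pi\sigma}\exp\Bigl(-\frac{K+1/3}{2\sigma^2}\Bigr)\le\kappa(\sigma)\le\frac{2K}{\pi\sigma}.$$

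Thus $\sigma_c=2d/\pi-O(1)$. For $d=20$ we get $\kappa(11.1)>1>\kappa(12.1)$. At the smaller of these two field strengths, junction tree on the ties takes exponential time. At the larger one, it acts on a bounded expected number of nodes.

The bound in part 1 cannot be improved to $o(1)$. With probability bounded away from zero, $G$ contains a frustrated triangle each of whose couplings exceeds, in absolute value, the total absolute value of the fields and other couplings at its nodes. By (1), all three nodes are then tied. So the intermediate instances of [27] persist at every $\sigma>\sigma_c$, and the LP alone does not find the MAP with high probability. Exact inference on the ties completes it.

## 8 Discussion

We have shown that convex BP with exact inference on the ties solves the Gaussian spin glass on random regular graphs for all fields above the de Almeida–Thouless point, and that the junction tree step takes exponential time below it. The coincidence observed in [27], between heavily fractional LP solutions and non-convergence of ordinary BP, has a single cause in this model. Both appear when the expected number of open paths starts to grow with their length.

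The results have several limits. Our running time uses a minimum cut to find the ties, and we do not bound the number of iterations of any particular convex BP schedule. Part 6 concerns undamped parallel updates, with $n\to\infty$ taken first. The replica symmetric value refers to the solution $\pi$ reached by density evolution, and we have not excluded other symmetric solutions below $\sigma_c$. At $\sigma=\sigma_c$ the LP gap is $o(n)$ by continuity in $\sigma$, but the number of ties is open.

The comparison lemma uses the convexity of $S$, which fails for $\pm1$ couplings. Extending the threshold theorem to those couplings, and to grids, remains open.

## References

[1] D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, 2005.

[2] J. de Almeida and D. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A*, 1978.

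[3] Z. Bartha, N. Sun and Y. Zhang. Breaking of 1RSB in random regular MAX-NAE-SAT. *FOCS*, 2019.

[4] M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*, 2013.

[5] Z. W. Birnbaum. On random variables with comparable peakedness. *Ann. Math. Statist.*, 1948.

[6] E. Boros and P. Hammer. Pseudo-Boolean optimization. *Discrete Appl. Math.*, 2002.

[7] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[8] W.-K. Chen. On the Almeida–Thouless transition line in the Sherrington–Kirkpatrick model with centered Gaussian external field. *Electron. Commun. Probab.*, 2021.

[9] S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.*, 2003.

[10] D. Gamarnik, D. Goldberg and T. Weber. Correlation decay in random decision networks. *Math. Oper. Res.*, 2014.

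[11] D. Gamarnik, T. Nowicki and G. Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. *Random Struct. Algorithms*, 2006.

[12] F. Guerra and F. Toninelli. The high temperature region of the Viana–Bray diluted spin glass model. *J. Stat. Phys.*, 2004.

[13] P. Hammer, P. Hansen and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Program.*, 1984.

[14] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

[15] F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*, 2019.

[16] V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message passing. *UAI*, 2005.

[17] M. Lelarge and M. Oulamara. Replica bounds by combinatorial interpolation for diluted spin systems. *J. Stat. Phys.*, 2018.

[18] E. Lindgren, A. Dimakis and A. Klivans. Exact MAP inference by avoiding fractional vertices. *ICML*, 2017. arXiv:1703.02689.

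[19] M. Mézard and G. Parisi. The cavity method at zero temperature. *J. Stat. Phys.*, 2003.

[20] D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. *Probab. Theory Relat. Fields*, 2004.

[21] G. Parisi, F. Ricci-Tersenghi and T. Rizzo. Diluted mean-field spin-glass models at criticality. *J. Stat. Mech.*, 2014.

[22] G. Perrupato, G. Parisi and F. Ricci-Tersenghi. Ising spin glass on random graphs at zero temperature: not all spins are glassy in the glassy phase. *Phys. Rev. B*, 2022.

[23] J. Salez. The interpolation method for random graphs with prescribed degrees. *Combin. Probab. Comput.*, 2016.

[24] S. Sanghavi, D. Shah and A. Willsky. Message passing for maximum weight independent set. *IEEE Trans. Inf. Theory*, 2009. arXiv:0807.5091.

[25] F. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.*, 2002.

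[26] Y. Weiss and W. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Trans. Inf. Theory*, 2001.

[27] Y. Weiss, C. Yanover and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. *UAI*, 2007. arXiv:1206.5286.

[28] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.
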